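# The price of the encoding rule in multidimensional categorical data collection under shuffled differential privacy

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multidimensional categorical data; Shuffled differential privacy; Frequency estimation; Lower bounds; Perfect hashing

## Abstract

The Multiple Hash Mechanism of Wang et al. (2025) collects categorical records without requiring the curator to broadcast an encoding of the attribute domains. We determine how much accuracy such a broadcast can buy. Each of $n$ users sends one shuffled message about $d$ attributes. Each attribute takes $k$ values from a large universe, and only the curator knows which ones. For fixed $d$, $\epsilon\le1$ and $\delta\le1/n$, with $N=n\epsilon^2/\ln(4/\delta)$ large and $k\le N$, we find the optimal mean squared error of public-coin protocols up to a constant factor, for every broadcast length. Without a broadcast, hashing whole records is optimal when $k^d$ is small compared with $N$. For $d\ge2$ it improves on the Multiple Hash Mechanism by a factor $\Omega(\sqrt{N/k^d})$. For constant $k$, a broadcast of $b$ bits brings the error to $\Theta(N^{2^{-2^b}})$ times the error with known domains. The lower bound covers arbitrary randomizers and biased estimators, and rests on a new birthday inequality for random grids.

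## 1. Introduction

In shuffled differential privacy (SDP), users perturb their records and a shuffler removes the link between users and reports. Protocols for categorical data usually assume that the values of each attribute are numbered $1,\dots,k$. In practice a user holds a string, such as a product name, and only the curator has the list of strings in use. We call the $d$ lists the *dictionary*.

Wang et al. (2025) treat this asymmetry as a cost. They observe that the transformed collision mechanism (TCM) must broadcast an encoding rule, and they design the Multiple Hash Mechanism (MHM) to avoid it. This raises two questions. How accurate can a protocol without a broadcast be? How much does each broadcast bit help?

We answer both for single-message protocols with a fixed number of attributes, under the parameter conditions of Section 3.2. Write

$$L=\frac{\ln(4/\delta)}{\epsilon^2},\qquad N=\frac nL,\qquad K=k^d,$$

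and measure the total squared error of the $dk$ estimated counts. For $d\ge2$, MHM has error $\Omega(n)$. This follows from Lemma 4 of Wang et al. (2025), because their Eq. (1) reports each true hash value with probability at most $1/d$.

The contributions are as follows.

(1) We determine the optimal public-coin error for every number $B$ of possible broadcasts (Theorem 1). Table 1 lists some consequences. In particular, the order $n$ cannot be improved when $K\ge N$, and it can be improved without any broadcast when $K=o(N)$.

(2) We attain the bound with a *hash ladder*. The curator announces the first function in a public list that separates all records allowed by the dictionary.

(3) We prove a birthday inequality for grids (Theorem 2). For a coloring of $d$-tuples with $Q\ge k^d$ colors, a random $k\times\dots\times k$ grid has no repeated color with probability $O(\exp(-ck^2/Q^{1/d}))$, where $c=c(d)>0$. The inequality extends to randomized maps, including every private randomizer.

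(4) We show that public randomness matters (Theorem 3). Without it, a broadcast of bounded length gains only a constant factor over a sufficiently large universe.

**Table 1.** Optimal total squared error with a $b$-bit broadcast and public coins, up to factors depending on $d$.

| Setting | Optimal error |
|---|---|
| $K\ge N$, any $b$ | $n$ |
| $K\le N$, $b=0$ | $\sqrt{nLK}$ |
| $K\le N$, unlimited $b$ | $LK$ |
| $k$ constant | $L\,N^{2^{-2^b}}$ |
| $N^{1/3}\le K\le N$ | $\min\{\sqrt{nLK},\ L(k+k^2/(b+1))^d\}$ |

Section 2 discusses earlier work, and Section 3 states the model and main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats private coins, and Section 7 concludes.

## 2. Related work

Amplification by shuffling was developed by Erlingsson et al. (2019), Cheu et al. (2019), Balle et al. (2019) and Feldman et al. (2021). Our two randomizers are known. One is shuffled randomized response (Balle et al., 2019). The other is local hashing (Wang et al., 2017), which Wang et al. (2020) adapted to shuffling. The new part of the upper bound is the way the broadcast chooses among them.

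The closest lower bound is due to Ghazi et al. (2021). For one attribute with a public domain of size $u$, they show that the optimal maximum error with one message is $\tilde\Theta(\min\{n^{1/4},\sqrt u\})$. They also obtain polylogarithmic error with several messages, so the restriction to one message is essential. The case $d=1$, $k=2$, $B=1$ of our theorem gives root mean squared error $\Theta((nL)^{1/4})$, even though the curator knows the only two values that occur. The error measures differ, so neither result contains the other.

Asi et al. (2024) and Takagi and Liew (2026) study single-message lower bounds for vector means, and Shvets (2026) studies binary counting. In these works the randomizer is designed with knowledge of the input domain. Our Lemma 5 is a variant of the reduction from shuffled to local privacy of Cheu et al. (2019), with the dependence on $\epsilon$ and $\delta$ that we need.

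Describing a function that is injective on a given set is the classical problem of perfect hashing (Mehlhorn, 1982; Fredman and Komlós, 1984). Kang and Yu (2021) use it to determine the broadcast needed for collision-free scheduling. For deterministic maps with $d=1$, the exponent $k^2/Q$ in Theorem 2 is the classical counting bound. We need to handle product sets, whose cells are strongly dependent, and randomized maps with arbitrarily many outputs. To our knowledge, neither this extension nor the broadcast–error trade-off has appeared before.

## 3. Preliminaries

### 3.1. Differential privacy

A randomizer $R$ assigns to each record $x$ a distribution $R_x$ on a countable message set. For a distribution $\nu$ on records, let $R_\nu=\sum_x\nu(x)R_x$. We call $R$ *$\epsilon_0$-LDP* if $R_x(y)\le e^{\epsilon_0}R_{x'}(y)$ for all $x,x',y$.

**Definition 1 (SDP).** Let $\mathcal M$ be the multiset of messages obtained when $n$ users independently apply $R$. Then $R$ is *$(\epsilon,\delta)$-SDP* if
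$$\Pr[\mathcal M(\mathbf x)\in O]\le e^\epsilon\Pr[\mathcal M(\mathbf x')\in O]+\delta$$
for all events $O$ and all datasets $\mathbf x,\mathbf x'$ that differ in one record.

### 3.2. Problem definition

Values have *names* in $[u]$. A dictionary consists of sets $C_1,\dots,C_d\subseteq[u]$ of size $k$, and every record lies in the *grid* $C_1\times\dots\times C_d$. All numerical parameters are public. A protocol has three steps.

1. A public random seed is drawn independently of the dictionary and the data.
2. The curator, who knows the dictionary, broadcasts some $m\in[B]$. Thus $B=1$ means no broadcast.
3. Every user applies the same randomizer $R^m$, determined by $m$ and the seed. The curator estimates the counts from the shuffled messages by any method.

For every seed, each $R^m$ must be $(\epsilon,\delta)$-SDP on all records in $[u]^d$. Privacy therefore does not depend on an honest broadcast.

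Let $\phi(x)\in\{0,1\}^{dk}$ concatenate the one-hot vectors of the attributes of $x$. The *error* of an estimate $\hat f$ is the maximum of $\mathbb E\|\hat f-\sum_i\phi(x_i)\|_2^2$ over dictionaries and datasets. The expectation includes the seed. Dividing by $n^2dk$ gives the MSE of Wang et al. (2025). Let $\mathrm{Err}(B)$ be the infimum of the error over protocols.

**Standing assumptions.** The number $d$ is fixed, and
$$0<\epsilon\le1,\qquad 0<\delta\le1/n,\qquad u\ge n^2,\qquad 2\le k\le N,\qquad N\ge N_0(d),$$
where $N_0(d)$ is a sufficiently large constant. All implicit constants depend only on $d$, and $\log$ has base 2.

**Theorem 1.** *Let $\rho=\max\{2,N/K^3\}$, $D=B-\log\log\rho$ and $\beta=\log(2+\max\{D,0\})$. Under the standing assumptions, for every integer $B\ge1$,*
$$\mathrm{Err}(B)=\Theta(L\,F(B)),\qquad F(B)=\min\Big\{N,\ \sqrt{NK},\ \rho^{2^{-B}}\Big(k+\frac{k^2}{\beta}\Big)^{d}\Big\}.$$

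Note that $\rho^{2^{-B}}=2^{2^{-D}}$ and $F(1)=\Theta(\min\{N,\sqrt{NK}\})$.

### 3.3. Existing tools

**Lemma 1 (Feldman et al., 2021, Theorem 3.1).** *If $R$ is $\epsilon_0$-LDP and $e^{\epsilon_0}\le n/(16\ln(2/\delta))$, then $R$ is $(\epsilon',\delta)$-SDP with $\epsilon'=8\sqrt{e^{\epsilon_0}\ln(4/\delta)/n}+8e^{\epsilon_0}/n$.*

In particular, $e^{\epsilon_0}\le N/100$ implies $(\epsilon,\delta)$-SDP.

**Lemma 2 (Suen's inequality; Janson, 1998, Theorem 3).** *Let $(I_i)$ be finitely many indicators, indexed by the vertices of a graph. Suppose that any two disjoint subfamilies with no edge between them are independent. Put*
$$\mu=\sum_i\mathbb EI_i,\qquad \Delta=\sum_{\{i,j\}:\,i\sim j}\mathbb EI_iI_j,\qquad \eta=\max_i\sum_{j\sim i}\mathbb EI_j.$$
*Then $\Pr[\sum_i I_i=0]\le\exp(-\min\{\mu^2/(8\Delta),\ \mu/(6\eta),\ \mu/2\})$.*

We also use the bounded differences inequality (McDiarmid, 1989). If changing any one of $m$ independent variables changes $f$ by at most $a$, then $\Pr[f\le\mathbb Ef-t]\le\exp(-2t^2/(ma^2))$.

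## 4. Data collection with a short broadcast

### 4.1. Shared and local hashing

**User side.** Fix an integer $2\le Q\le N/200$ and put $\gamma=100Q/N\le1/2$. Given $H:[u]^d\to[Q]$, a user with record $x$ sets $Y=H(x)$ with probability $1-\gamma$. Otherwise she draws $Y$ uniformly from $[Q]$.

- In *shared hashing*, $H$ is public and she sends $Y$.
- In *local hashing*, $Q$ is a power of two. She draws $H$ from a 3-wise independent family and sends $(H,Y)$.

In both cases likelihood ratios are at most $Q/\gamma=N/100$. Hence both randomizers are SDP by Lemma 1, for every choice of the public function.

**Curator side.** The curator adds up unbiased estimates of $\phi(x)$, one for each message.

**Lemma 3.** *Shared hashing has error $O(LQ)$ on any grid on which $H$ is injective. Local hashing has error $O(LQ+nK/Q)$.*

*Proof.* For shared hashing, let $Z=\phi(x')$ if $Y=H(x')$ for a grid point $x'$, and $Z=0$ otherwise. Then $\mathbb EZ$ is $(1-\gamma)\phi(x)$ plus a known vector, and $\mathbb E\|Z-\phi(x)\|^2\le2d\gamma$. Removing the bias gives total error at most $8dn\gamma=O(LQ)$.

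For local hashing, let $W_{x'}=\mathbf 1\{H(x')=Y\}$ for each grid point $x'$. The indicator $W_x$ has mean $1-\gamma+\gamma/Q$ and variance at most $\gamma$. Given $H(x)$ and $Y$, the other indicators are pairwise independent with mean $1/Q$. So all the indicators are uncorrelated, and
$$\frac{\sum_{x'}\phi(x')(W_{x'}-1/Q)}{(1-\gamma)(1-1/Q)}$$
is unbiased with total variance at most $16d(\gamma+K/Q)$. □

### 4.2. The hash ladder

We now prove the upper bound in Theorem 1.

Suppose first that $K>N/400^2$, so that $F(B)=\Theta(N)$. Each user picks one attribute uniformly and reports its index. She applies local hashing to its value, with $N/400<Q\le N/200$. The curator multiplies the resulting estimate by $d$. Each user contributes variance $O(1+k/Q)=O(1)$, so the error is $O(n)$.

From now on let $K\le N/400^2$ and $Q_0=\sqrt{NK}$, so that $2Q_0\le N/200$. Local hashing with $Q_0\le Q<2Q_0$ has error $O(LQ_0)$ and needs no broadcast. It remains to attain the third term of $F(B)$.

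**Lemma 4.** *With $B'\ge1$ possible broadcasts, error $O(LK^2\rho^{2^{-B'}})$ is achievable.*

*Proof.* If $N/K^3<2$, then $Q_0\le2K^2$ and local hashing suffices. Otherwise put $\sigma=\rho^{2^{-B'}}$, so that $K^2\sigma^{2^{B'-1}}=Q_0$. For $1\le i<B'$, the seed supplies an independent uniformly random function $H_i$ with $\lceil K^2\sigma^{2^{i-1}}\rceil$ values.

The curator broadcasts the first $i$ for which $H_i$ is injective on the grid, and the users apply shared hashing with it. If there is no such $i$, she broadcasts $B'$ and they apply local hashing.

By a union bound over pairs, $H_i$ fails with probability at most $\frac12\sigma^{-2^{i-1}}$. So rung $i\le B'$ is reached with probability at most $2^{1-i}\sigma^{1-2^{i-1}}$. Its error is $O(LK^2\sigma^{2^{i-1}})$. Summing over $i$ gives $O(LK^2\sigma)$. □

If $D\le3$, then $\beta=O(1)$ and Lemma 4 with $B'=B$ completes the proof.

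If $D>3$, reserve $B'=\max\{1,\lceil\log\log\rho\rceil\}$ broadcasts for the ladder, whose error is then $O(LK^2)$. There remain $J=B-B'\in[D-1,D]$ broadcasts. Put
$$q=\lceil 2k+2dk^2/\ln J\rceil=\Theta(k+k^2/\beta).$$
If $q^d>Q_0$, local hashing already meets the bound. Otherwise the seed supplies $J$ independent *product hashes*. Each applies an independent random function $[u]\to[q]$ to every attribute. A product hash is injective on the grid with probability
$$\prod_{i<k}(1-i/q)^d\ge e^{-dk^2/q}\ge J^{-1/2}.\tag{1}$$
The curator announces an injective one if it exists, and uses the ladder otherwise. The error is
$$O\big(Lq^d+e^{-\sqrt J}LK^2\big)=O\big(L(k+k^2/\beta)^d\big).$$
This proves the upper bound.

## 5. Lower bound analysis

For a randomizer $R$ and a finite family $(x_\alpha)$ of records, possibly with repetitions, define the *collision mass*
$$\Psi=\sum_y\Big(\sum_\alpha R_{x_\alpha}(y)-\max_\alpha R_{x_\alpha}(y)\Big).$$
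The function "sum minus maximum" is nondecreasing in each argument. The collision mass of a family is at least the sum of the masses of disjoint subfamilies. For two records it equals the *overlap*
$$\mathrm{ov}(x,x')=\sum_y\min\{R_x(y),R_{x'}(y)\}\le1.$$

The collision mass of a grid bounds the error. Draw the $n$ records independently and uniformly from the grid, and give the curator the unshuffled messages. The records remain independent given these messages. Let $(X,Y)$ be one record and its message, and let $X'$ be a fresh draw from the posterior given $Y$. Every estimator has expected error at least
$$\frac n2\,\mathbb E\|\phi(X)-\phi(X')\|^2\ \ge\ n\Pr[X\ne X']\ \ge\ n\,\mathbb E\big[1-\max_x\Pr(X=x\mid Y)\big]=\frac{n\Psi}K.\tag{2}$$

### 5.1. Private randomizers are coarse

**Lemma 5.** *Let $\Lambda=8\cdot96^2$. If $R$ is $(\epsilon,\delta)$-SDP, then for all records $x,z$,*
$$R_x\{y:R_x(y)>\Lambda N R_z(y)\}\le1/8.$$

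*Proof.* Suppose this set has $R_x$-mass above $1/8$. Its $R_z$-mass is at most $\pi=1/(\Lambda N)$. Mark every message in the set. Mark the other messages independently, with a probability chosen so that a message from $z$ is marked with probability exactly $\pi$. A message from $x$ is then marked with some probability $p>1/8$.

Let $P_0$ and $P_1$ be the laws of the number of marks on the datasets $(z,\dots,z)$ and $(x,z,\dots,z)$. Then $P_0=\mathrm{Bin}(n,\pi)$ and
$$\frac{P_1(t)}{P_0(t)}=1+\frac{p-\pi}{1-\pi}\Big(\frac t{n\pi}-1\Big).$$
On $E=\{t\ge(1+48\epsilon)n\pi\}$ this ratio is at least $1+3\epsilon\ge e^\epsilon+\epsilon$. Privacy therefore gives $\delta\ge\epsilon P_0(E)$.

Let $P'=\mathrm{Bin}(n,(1+96\epsilon)\pi)$. The quantity $\epsilon^2n\pi=\ln(4/\delta)/\Lambda$ is large because $\delta\le1/n\le1/N_0$. So Chebyshev's inequality gives $P'(E)\ge1/2$. By Cauchy–Schwarz,
$$\frac14\le P'(E)^2\le P_0(E)\Big(1+\frac{(96\epsilon\pi)^2}{\pi(1-\pi)}\Big)^n\le P_0(E)\,(4/\delta)^{1/4}.$$
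Hence $\delta\ge(\epsilon/4)(\delta/4)^{1/4}$. Since $\delta\le1/n\le1/L\le\epsilon^2$, this forces $\delta\ge1/1024$, a contradiction. □

**Definition 2.** A randomizer $R$ is *$Q$-coarse* if, for every distribution $\nu$ on records,
$$\Pr_{X\sim\nu,\ Y\sim R_X}[R_X(Y)\le Q\,R_\nu(Y)]\ge1/2.$$

For example, a deterministic map with $Q$ values is $2Q$-coarse. A $Q$-coarse randomizer is also $Q'$-coarse for every $Q'\ge Q$.

**Lemma 6.** *Let $c_0=1/(12\Lambda)$. Every $(\epsilon,\delta)$-SDP randomizer is $Q$-coarse for some $Q>0$ such that $(N/K)\Psi\ge c_0Q$ on every family of $K$ records.*

*Proof.* Let $z,z'$ attain the minimum overlap $\gamma$, and put $Q=4\Lambda N\gamma$. Forming $\lfloor K/2\rfloor$ disjoint pairs gives $\Psi\ge K\gamma/3$, which is the stated inequality.

Suppose Definition 2 fails for some $\nu$. Apply Lemma 5 with $z$ and with $z'$. With probability above $1/4$,
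$$\min\{R_z(Y),R_{z'}(Y)\}\ge\frac{R_X(Y)}{\Lambda N}>4\gamma R_\nu(Y).$$
Thus the set of $y$ with $\min\{R_z(y),R_{z'}(y)\}>4\gamma R_\nu(y)$ has $R_\nu$-mass above $1/4$. Summing over it gives $\mathrm{ov}(z,z')>\gamma$, a contradiction. Finally, $Q>0$ because no randomizer is $0$-coarse. □

So a large $Q$ is costly on every dictionary. We next show that a small $Q$ causes collisions on a random dictionary.

### 5.2. A birthday inequality for grids

A *random grid* is generated by $dk$ independent uniform names $v_{j,i}\in[u]$. Its cell $\alpha\in[k]^d$ holds the record $(v_{1,\alpha_1},\dots,v_{d,\alpha_d})$.

**Theorem 2.** *There is $c=c(d)>0$ with the following property. For all $u\ge1$ and $k\ge2$, and every $Q$-coarse randomizer on $[u]^d$, the collision mass of a random grid satisfies:*

*(a) if $Q\ge K$, then $\Pr[\Psi<cK^2/Q]\le c^{-1}\exp(-ck^2/Q^{1/d})$;*

*(b) $\mathbb E\min\{1,\Psi\}\ge c\min\{1,K^2/Q\}$.*

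*Proof.* Increasing $Q$ to $K$ does not change (b), so assume $q=Q^{1/d}\ge k$. We first find a set of coordinates along which no subset of attributes reveals too much. We then count collisions along those coordinates.

*Step 1: choosing the coordinates.* Let $X$ be uniform on $[u]^d$ and $Y\sim R_X$. For $A\subseteq[d]$, put $r_A(x,y)=\Pr[Y=y\mid X_A=x_A]$. Call $(x,y)$ *$A$-balanced* if
$$r_{A\cup T}(x,y)\le q^{|T|}r_A(x,y)\qquad\text{for all }T\subseteq[d]\setminus A.$$
With probability at least $1/2$ we have $r_{[d]}\le q^dr_\emptyset$. In that case some proper subset $A$ maximizes $q^{-|A|}r_A$, and the pair is $A$-balanced.

Put $w=2^{-d-2}$. We can therefore fix a proper subset $A$ such that $(X,Y)$ is $A$-balanced with probability at least $2w$. Call $a\in[u]^A$ *good* if this probability, conditioned on $X_A=a$, is at least $w$. A uniform $a$ is good with probability at least $w$.

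Let $S=[d]\setminus A$ and $s=|S|\ge1$. Fix a good $a$ and write $r(y)=\Pr[Y=y\mid X_A=a]$. For $v\in[u]^S$ and $r(y)>0$, define
$$g(v,y)=\frac{R_{(a,v)}(y)}{q^s\,r(y)}\,\mathbf 1\{((a,v),y)\text{ is }A\text{-balanced}\}.$$
For $T\subseteq S$, let $g_T(v,y)$ be the average of $g$ over the coordinates in $S\setminus T$. Then
$$g_T\le q^{|T|-s},\qquad \sum_yr(y)g_T(v,y)\le q^{-s},\qquad \sum_yr(y)g_\emptyset(y)\ge wq^{-s}.\tag{3}$$
Indeed, $g_T\le r_{A\cup T}/(q^sr)$, which gives the second bound. If $g_T(v,y)\ne0$, then some completion of $v_T$ is balanced, which gives the first. The third holds because $a$ is good. In particular $0\le g\le1$.

*Step 2: sampling collisions.* Put
$$h=\lfloor k/2\rfloor,\qquad\kappa=h^2/q,\qquad\lambda=\max\{1,\kappa\}^{1-s},\qquad M=\lceil\lambda q^s\rceil.$$
Then $k^2/(9q)\le\kappa\le h\le q\le M\le2\lambda q^s$, and $\lambda\kappa^s=\min\{\kappa,\kappa^s\}$.

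Take a random grid $(v_\alpha)_{\alpha\in[k]^S}$ in $[u]^S$, and let $\Psi_a$ be the collision mass of the records $(a,v_\alpha)$. Independently draw $y_1,\dots,y_M$ from $r$. Using a separate uniform variable for each pair $(\ell,\alpha)$, let sample $\ell$ *hit* cell $\alpha$ with probability $g(v_\alpha,y_\ell)$.

For $\ell\in[M]$, $\alpha\in\{1,\dots,h\}^S$ and $\alpha'\in\{h+1,\dots,2h\}^S$, let $I_{\ell,\alpha,\alpha'}$ indicate that $\ell$ hits both cells. Let $Z$ be the sum of these indicators. Join two triples if they have the same $\ell$ or use a common name variable. This is a dependency graph as in Lemma 2.

Each indicator has mean $\sum_yr(y)g_\emptyset(y)^2\ge w^2q^{-2s}$. Hence
$$\mu\ge w^2\lambda\kappa^s,\qquad \eta\le\mu\Big(\frac1M+\frac{2s}h\Big)\le\frac{3d\mu}h.$$

To bound $\Delta$, fix a triple and condition on the independent variables that define its indicator. Group its neighbors by the sets $T,T'\subseteq S$ on which their two cells agree with $\alpha$ and $\alpha'$, respectively. Let $t\le t'$ be the sizes of these sets in increasing order. There are $4^s$ groups, each with at most $h^{2s-t-t'}$ pairs of cells. All names that are not shared are still independent and uniform.

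- A neighbor with the same $\ell$ has conditional mean at most $q^{t-s}q^{t'-s}$ by (3). Here a cell equal to $\alpha$ or $\alpha'$ contributes a factor at most 1. These neighbors contribute at most $(h/q)^{2s-t-t'}\le1$ per group.
- A neighbor with a different $\ell$ has $t'\ge1$. Its conditional mean is $\sum_yr(y)g_T(v_\alpha,y)g_{T'}(v_{\alpha'},y)\le q^{t-2s}$ by (3). These neighbors contribute at most $2\lambda h^{2s-t-t'}q^{t-s}$ per group. This is at most $2\lambda\kappa^{s-t}$ if $t\ge1$, and at most $2\lambda\kappa^s/h\le2\lambda\kappa^{s-1}$ if $t=0$. In both cases it is at most 2.

Thus $2\Delta\le3\cdot4^s\mu$. Since $\lambda\kappa^s\le h$, Lemma 2 gives a constant $c_1=c_1(d)\in(0,1)$ with
$$\Pr[Z=0]\le\exp(-c_1\min\{\kappa,\kappa^s\}).\tag{4}$$

*Step 3: from samples to collision mass.* Fix the names. A sample that hits two cells must hit a cell other than a chosen maximizer of $g(v_\alpha,y_\ell)$. This has probability at most
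$$\sum_yr(y)\Big(\sum_\alpha g(v_\alpha,y)-\max_\alpha g(v_\alpha,y)\Big)\le q^{-s}\Psi_a.$$
The samples are independent given the names, so
$$\Pr[Z=0\mid\text{names}]\ge\big(\max\{0,\,1-q^{-s}\Psi_a\}\big)^M.\tag{5}$$
In particular $\Pr[Z>0\mid\text{names}]\le2\min\{1,\Psi_a\}$. Together with (4), this gives
$$\mathbb E\min\{1,\Psi_a\}\ge\frac{c_1}4\min\{1,\kappa^d\}.\tag{6}$$
If $\kappa\ge1$ and $\Psi_a\le c_1\kappa^s/8$, the right side of (5) is at least $e^{-4\lambda\Psi_a}\ge e^{-c_1\kappa/2}$. So for $\kappa\ge1$, (4) also gives
$$\Pr[\Psi_a\le c_1\kappa^s/8]\le e^{-c_1\kappa/2}.\tag{7}$$

*Step 4: adding the faces.* Fixing the positions in $A$ splits the full grid into $k^{d-s}$ disjoint faces. Each face has a uniform anchor $a\in[u]^A$, independent of the names in $S$. Applying (6) to one face proves (b).

For (a), the case $\kappa<1$ is trivial once $c$ is small, so let $\kappa\ge1$. The fraction of faces with a good anchor has mean at least $w$, and one name changes it by at most $1/k$. It is therefore at least $w/2$, except with probability $e^{-w^2k/(2d)}$.

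By (7) and Markov's inequality, at most a fraction $w/4$ of the faces have a good anchor and mass at most $c_1\kappa^s/8$, except with probability $(4/w)e^{-c_1\kappa/2}$. Outside these two exceptional events,
$$\Psi\ge\frac w4k^{d-s}\cdot\frac{c_1\kappa^s}8\ge\frac{wc_1}{32}\kappa^d.$$
Since $k\ge\kappa\ge k^2/(9q)$, this proves (a). □

A deterministic map has $\Psi=0$ exactly when it gives all cells different values. Part (a) therefore includes the coloring statement of the introduction.

### 5.3. Simultaneous collisions

The next lemma shows that a random grid is bad for several randomizers at once almost as often as if they failed independently.

**Lemma 7.** *There is $c_2=c_2(d)>0$ with the following property. If $R^i$ is $Q_i$-coarse for $i=1,\dots,m$, then their collision masses on one random grid satisfy*
$$\mathbb E\prod_{i=1}^m\min\{1,\Psi_i\}\ge\prod_{i=1}^m2^{-c_2i}\min\{1,K^2/Q_i\}.$$

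*Proof.* We begin with one pair of records. Let $R$ be $Q$-coarse and let $x,x'$ be independent with law $\nu$. Put $f_x(y)=R_x(y)\mathbf 1\{R_x(y)\le QR_\nu(y)\}$. Then $\min\{R_x,R_{x'}\}\ge f_xf_{x'}/(QR_\nu)$ wherever $R_\nu>0$. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{ov}(x,x')\ge\sum_y\frac{(\mathbb Ef_x(y))^2}{QR_\nu(y)}\ge\frac1{4Q}.$$
This holds for every $\nu$. Reweighting $\nu$ shows that, for every function $\omega\ge0$,
$$\mathbb E[\omega(x)\omega(x')\,\mathrm{ov}(x,x')]\ge\frac{\mathbb E[\omega(x)\omega(x')]}{4Q}.$$
Moreover,
$$\mathrm{ov}(x,x')=\sum_y\int_0^1\mathbf 1\{R_x(y)>t\}\,\mathbf 1\{R_{x'}(y)>t\}\,dt.$$
So any product of overlaps is a nonnegative mixture of functions $\omega(x)\omega(x')$. Removing one factor at a time gives, for every index set $I$,
$$\mathbb E\prod_{i\in I}\mathrm{ov}_i(x,x')\ge\prod_{i\in I}\frac1{4Q_i}.\tag{8}$$

Now reserve two positions in each attribute. They give two independent uniform cells $x,x'$. From the other positions, assign disjoint blocks of size $k_i=\lfloor(k-2)2^{-i}\rfloor$ to the indices $i$.

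If $k_i\ge2$, then $k_i\ge2^{-i-2}k$. Bound $\Psi_i$ below by its collision mass on subgrid $i$. Theorem 2(b) supplies a factor at least $c\,2^{-2d(i+2)}\min\{1,K^2/Q_i\}$.

If $k_i\le1$, then $k\le2^{i+2}$. For all such $i$ use $\min\{1,\Psi_i\}\ge\mathrm{ov}_i(x,x')$ and apply (8). The factor for $i$ is $1/(4Q_i)\ge2^{-2d(i+2)}K^2/(4Q_i)$.

The subgrids and the reserved pair are independent, so these bounds multiply. □

### 5.4. Proof of the lower bound in Theorem 1

Fix the seed. Let $Q_1\le\dots\le Q_B$ be the parameters that Lemma 6 assigns to the $B$ randomizers, after reordering them.

Call a random grid *proper* if no name repeats within an attribute. It is improper with probability at most $dk^2/(2n^2)$. This is at most $1/2$, because $k\le n/L$ and $L\ge\ln n$. Define
$$V=\frac NK\,\mathbb E\Big[\mathbf 1\{\text{proper}\}\min_{m\in[B]}\Psi_m\Big].$$
By (2), the error is at least $L$ times the average of $V$ over seeds. It suffices to prove
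$$V=\Omega(F(B)).\tag{9}$$

*Step 1: a bound for every dictionary.* Fix a proper grid and an index $m$. If $Q_m\ge K/4$, Lemma 6 gives $(N/K)\Psi_m\ge c_0K/4$.

Otherwise apply Definition 2 to the uniform law on the grid. With probability at least $1/2$, the true record has posterior probability at most $1/4$. The most likely record is therefore correct with probability at most $1/2+1/4$, so $\Psi_m/K\ge1/4$. Hence
$$V=\Omega(\min\{N,K\}).\tag{10}$$
This proves (9) when $K>N$. Assume $K\le N$ from now on.

*Step 2: a union bound over the coarsest randomizers.* Let $J=|\{m:Q_m\le K^2\}|$. We claim that
$$V=\Omega\Big(\min\Big\{\sqrt{NK},\ \Big(k+\frac{k^2}{\log(2+J)}\Big)^d\Big\}\Big).\tag{11}$$
For a small constant $\theta\le1$, put $Q_*=\min\{\sqrt{NK},(\theta k^2/\log(2+J))^d\}$. By (10), it suffices to show $V=\Omega(Q_*)$ when $Q_*\ge K$.

Every $m$ with $Q_m>Q_*$ has $(N/K)\Psi_m\ge c_0Q_*$. The other randomizers are $Q_*$-coarse, and there are at most $J$ of them because $Q_*\le K^2$. By Theorem 2(a), all of them satisfy
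$$(N/K)\Psi_m\ge cNK/Q_*\ge cQ_*,$$
except with probability $Jc^{-1}(2+J)^{-c/\theta}$. This is at most $1/4$ for small $\theta$. So with probability at least $1/4$ the grid is proper and all these bounds hold, which proves (11).

If $N/K^3<2$, then $\rho=2$ and $J\le B=D$, so (11) implies (9). Assume from now on that $\rho=N/K^3$.

*Step 3: every protocol must climb the ladder.* Put $\tau=\max\{1,V/K^2\}$ and $B'=|\{m:Q_m\le\rho K^2\}|$, so that $J\le B'\le B$. Let $t_m=\max\{1,Q_m/K^2\}$ for $m\le B'$, and let $t_{B'+1}=\rho$.

Take $J\le m\le B'$. For $i>m$, Lemma 6 gives $(N/K)\Psi_i\ge c_0K^2t_{m+1}$. For $i\le m$, use $N/K=\rho K^2\ge t_{m+1}K^2$. Together these give
$$\frac NK\min_i\Psi_i\ge c_0K^2t_{m+1}\prod_{i\le m}\min\{1,\Psi_i\}.$$
The grid is improper with probability at most $dk^2/(2n^2)\le1/\rho$. Taking expectations over proper grids and applying Lemma 7 yields
$$\frac{V}{c_0K^2}\ge t_{m+1}\prod_{i\le m}\frac{2^{-c_2i}}{t_i}-1.$$
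Consequently,
$$\log t_{m+1}\le z_m:=\log(2\tau/c_0)+\sum_{i\le m}(c_2i+\log t_i).$$
For $J\le m<B'$ this implies $z_{m+1}\le2z_m+c_2(m+1)$. So $z_m+c_2(m+2)$ at most doubles at each step. Since $t_i=1$ for $i\le J$, its value at $m=J$ is at most $\log\tau+c_3(J+1)^2$ for a constant $c_3$. Hence
$$\log\rho\le z_{B'}\le2^{B-J}\big(\log\tau+c_3(J+1)^2\big),$$
or equivalently
$$2^{J-D}\le\log\tau+c_3(J+1)^2.\tag{12}$$

*Step 4: conclusion.* Since $(J+1)^2\le3\cdot2^J$ and $\log\tau\ge0$, (12) implies $\log\tau\ge2^{-D}-3c_3$. That is, $\tau=\Omega(\rho^{2^{-B}})$.

If $\tau>1$, then $V=\tau K^2$. Now (9) follows from $(k+k^2/\beta)^d\le2^dK^2$.

If $\tau=1$, then $\rho^{2^{-B}}=O(1)$. Also (12) gives $J\le2\max\{D,0\}+O(1)$, so $\log(2+J)=O(\beta)$. Now (9) follows from (11). This completes the proof of Theorem 1. □

## 6. Data collection without public randomness

Let $\mathrm{Err}_{\rm priv}(B)$ be the optimal error when there is no public seed. All parties may still use private coins. The size of the universe now matters.

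**Theorem 3.** *Under the standing assumptions:*

*(a) If $B\ge(dk\ln u)^2$, then*
$$\mathrm{Err}_{\rm priv}(B)=\Theta\big(L\min\{N,\ \sqrt{NK},\ (k+k^2/\log B)^d\}\big).$$

*(b) If $B=1$, or if $u$ is sufficiently large in terms of $d,k,n$ and $B$, then*
$$\mathrm{Err}_{\rm priv}(B)=\Theta\big(\min\{n,\sqrt{nLK}\}\big).$$

*Proof.* The two protocols of Section 4.2 that need no broadcast also need no seed. They give error $O(\min\{n,\sqrt{nLK}\})$.

(a) The lower bound follows from Theorem 1, since $\beta=O(\log B)$. For the remaining upper bound, take $J=B$ product hashes. By (1), all of them fail on a given dictionary with probability at most $e^{-\sqrt B}\le u^{-dk}$. There are fewer than $u^{dk}$ dictionaries. So some fixed list contains an injective hash for every dictionary, and Lemma 3 applies.

(b) The case $B=1$ follows from Theorem 1. In general, color each dictionary by an index $m$ that minimizes $\Psi_m$ on its grid. We use the product Ramsey theorem (Graham et al., 1990). For sufficiently large $u$, it gives sets $U_1,\dots,U_d\subseteq[u]$ of size $n^2$ such that all dictionaries with $C_j\subseteq U_j$ have the same color $m$.

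Identify each $U_j$ with $[n^2]$ and apply (9) to the single randomizer $R^m$. Some dictionary within these sets has $(N/K)\Psi_m=\Omega(F(1))$. Every other broadcast has at least this collision mass on that dictionary. The bound follows from (2). □

## 7. Conclusion

For a fixed number of attributes with equal domain sizes, Theorem 1 gives the value of each bit of the encoding rule in single-message, public-coin SDP. When $K\le N$, omitting the rule raises the optimal error from order $LK$ to order $\sqrt{nLK}$, and $O(k+\log\log\log n)$ bits recover the loss.

The results are information-theoretic. The constants have not been optimized, and the curator's search for a hash may take time exponential in the broadcast length. The error is averaged over the seed, so guarantees that hold only with constant probability may behave differently. Growing $d$ and very unequal domain sizes remain open, as does the private-coin range between the two parts of Theorem 3.
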